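\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Attn}{\mathsf{Attn}}
\newcommand{\PAttn}{\widetilde{\mathsf{Attn}}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Almost Linear Time Transformer Gradients\\ Need No Gradient Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

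\begin{abstract}
Standard back-propagation through a softmax transformer takes time quadratic in the sequence length $n$. A theorem of Liang, Sha, Shi, Song and Zhou says that the gradients of all layers can be approximated to error $1/\poly(n)$ in time $n^{1+o(1)}$. Their proof, which requires small attention scores, writes the gradient in closed form and approximates it term by term. Is the closed form needed? We show that it is not. It suffices to replace the exponential by a Taylor polynomial and run ordinary back-propagation. This is fast because polynomial attention is fast to evaluate. It is accurate because the derivative of the polynomial also approximates the exponential. The proof consists of four short lemmas and imports no result on attention. It covers general losses, residual connections, multiple heads and the causal mask.
\end{abstract}

\section{Introduction}

Large Language Models (LLMs) are trained on increasingly long inputs, and self-attention compares every token of an input with every other. For $n$ tokens, the usual forward and backward passes therefore take at least $n^2$ operations per layer.

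Alman and Song showed that this cost can be avoided when the attention scores are small. They gave almost linear time algorithms for the forward pass~\cite{as23}, and for the key-query gradient of one layer under the squared loss~\cite{as24}. Liang, Sha, Shi, Song and Zhou~\cite{lss24} extended the second result to all gradients of a multi-layer model under a general loss.

Both gradient proofs differentiate first and approximate afterwards. Differentiation produces several dense $n\times n$ matrices, each of which needs a fast algorithm and an error bound. We take the two steps in the opposite order. Once attention has been replaced by a short arithmetic program, back-propagation differentiates it at no further asymptotic cost. The only thing left to check is that the replacement has nearly the right derivative.

\subsection{Key background}

We use the model of~\cite{lss24}. Scalar functions act on matrices entry by entry.

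\begin{definition}[Self-attention module]\label{def:attn}
Let $\theta=(T,W,W_V)$ consist of an input $T\in\R^{n\times d}$, a key-query matrix $W=W_QW_K^\top\in\R^{d\times d}$ and a value matrix $W_V\in\R^{d\times d}$. The scores are $S:=TWT^\top/d$, the values are $V:=TW_V$, and
\[
  \Attn(\theta):=\diag(\exp(S)\one_n)^{-1}\exp(S)\,V .
\]
\end{definition}

\begin{definition}[Multi-layer transformer]\label{def:model}
On input $Y_0:=X\in\R^{n\times d}$, an $m$-layer transformer computes $T_0:=g_0(Y_0)$ and then, for $i=1,\dots,m$,
\[
  \theta_i:=(T_{i-1},W_i,W_{V_i}),\qquad Y_i:=\Attn(\theta_i),\qquad T_i:=g_i(Y_i).
\]
The differentiable maps $g_i$ stand for everything other than attention, such as MLPs, normalization, dropout and positional encoding. Evaluating $g_i$, or multiplying a vector by its transposed Jacobian, is assumed to take $n^{1+o(1)}$ time.
\end{definition}

\subsection{Our contributions}\label{sec:contrib}

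We give a new proof of the main theorem of~\cite{lss24} (Theorems 1.4 and 4.2 there), with a simpler algorithm.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $d=O(\log n)$ and $m=n^{o(1)}$. Suppose that the entries of the weights, activations, gradients and Jacobians lie in the range of $O(\log n)$-bit numbers, and that the scores are $o(\log n)$ in absolute value. Then the gradients of all layers can be approximated in total time $n^{1+o(1)}$, with error smaller than any prescribed $1/\poly(n)$.
\end{theorem}

This statement makes explicit two points that the printed statement in~\cite{lss24} does not.
\begin{enumerate}
\item \emph{The score bound.} The proof in~\cite{lss24} rests on its Lemma C.13, which requires the entries of $T$ and $TW$ to be $o(\sqrt{\log n})$. That requirement implies our bound on the scores.
\item \emph{The bit hypothesis.} In~\cite{lss24}, the hypothesis that all matrix entries have $O(\log n)$ bits is used as a $\poly(n)$ bound on magnitudes, including those of gradients and Jacobians. We use it in the same way, and we apply it also to Jacobians that span several layers. For constant $m$ this is automatic. For growing $m$ it closes a gap, since the induction in Lemma H.4 of~\cite{lss24} loses a factor $\poly(n)$ in every layer.
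\end{enumerate}
Appendix~\ref{app:hyp} deals with the other ways to read the printed statement. If all entries are \emph{exactly} $O(\log n)$-bit numbers, we prove it with no bound on scores or Jacobians. If the bit hypothesis bounds magnitudes, we show that dropping either the score bound or the multi-layer Jacobian bound would give an almost linear time algorithm for Orthogonal Vectors. We do not claim the theorem in those two forms.

In summary:
\begin{itemize}
\item For one layer, we obtain all gradient components from a single argument that derives none of them in closed form (Theorem~\ref{thm:single}).
\item For $m=n^{o(1)}$ layers, one telescoping identity bounds the total error by $n^{-\omega(1)}$ (Theorem~\ref{thm:main}).
\item Residual connections, multiple heads and the causal mask only change the forward program, so each takes a few lines (Section~\ref{sec:ext}).
\end{itemize}

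\section{Related Work}\label{sec:related}

\paragraph{Polynomial attention.}
Expanding a kernel in a series to speed up kernel sums is the idea of the fast Gauss transform~\cite{gs91}. Alman and Song~\cite{as23} applied the polynomial method to attention, building on~\cite{acss20,aa22}. Our forward program is theirs, with a Taylor polynomial in place of an optimal one. Models with factorized or Taylor kernels are routinely trained by back-propagation~\cite{kvpf20,aez24}, and the prefix sums we use for the causal mask come from~\cite{kvpf20}. Huang~\cite{h26} measures the forward error of Taylor attention. Schr\"oder and Mackey~\cite{sm26} obtain super-polynomially small forward error in near-linear time by another method.

\paragraph{Attention gradients.}
The closest works are~\cite{as24,lss24} and that of Gupta, Huang, Saha, Xu and Ye~\cite{ghs25}, who rearrange the one-layer formula of~\cite{as24} into $O(d)$ calls to approximate attention. The closed-form approach has also been applied to rotary embeddings~\cite{chl24}. A compact formula for the exact backward pass appears in~\cite[Appendix B]{dfe22}.

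\paragraph{Automatic differentiation.}
It is classical that a gradient costs only a constant factor more than the function~\cite{l76,bs83}. Saha, Xu, Ye and Yu~\cite{sxyy26} use this to prove \emph{lower} bounds for transformers. Outside attention, Wagner, Nestler and Stoll~\cite{wns24} show that a fast Fourier approximation of a kernel also serves for its derivatives. Our tools are thus all standard. What we add is the observation that, used in this order, they prove the theorem of~\cite{lss24} directly.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:prelim} fixes the notation and hypotheses. Section~\ref{sec:main} gives the algorithm and derives the theorems from four lemmas, which Section~\ref{sec:tech} proves. Section~\ref{sec:ext} treats variants of the model, and Section~\ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\one_n$ is the all-ones vector. When differentiating, we flatten matrices into vectors. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a Jacobian.

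A quantity is \emph{moderate} if its absolute value is at most $n^{O(1)}$, and \emph{negligible} if it is at most $n^{-\omega(1)}$. Thus a moderate multiple of a negligible quantity is negligible. All our arrays have $\poly(n)$ entries, so these words mean the same in either norm. Asymptotic bounds are uniform over entries, layers and instances, and $n$ is sufficiently large. As in~\cite{lss24}, time counts exact arithmetic operations.

\subsection{Loss function and gradient components}

\begin{definition}[Loss and gradient components]\label{def:grad}
The loss is $L:=\ell(T_m)$, where $\ell$ is any differentiable function whose gradient can be evaluated in $n^{1+o(1)}$ time. We put
\[
  G_i:=\frac{\d L}{\d Y_i},\qquad
  H_i:=\frac{\d L}{\d\theta_i}=\Big(\frac{\d L}{\d T_{i-1}},\ \frac{\d L}{\d W_i},\ \frac{\d L}{\d W_{V_i}}\Big).
\]
\end{definition}

The task is to approximate $H_1,\dots,H_m$ and $G_0=\d L/\d X$. As in Algorithm 1 of~\cite{lss24}, the activations $Y_i,T_i$ are stored and available. Appendix~\ref{app:forward} treats the case where they are not.

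Let $J_i$ be the Jacobian of $\Attn$ at $\theta_i$. Let $E_i:=\d\theta_i/\d Y_{i-1}$, which is the Jacobian of $g_{i-1}$ padded with zero rows for the weights. The chain rule reads
\begin{equation}\label{eq:chain}
  H_i=J_i^\top G_i,\qquad G_{i-1}=E_i^\top H_i .
\end{equation}

\begin{assumption}\label{as:main}
The transformer satisfies the following.
\begin{itemize}
\item {\bf Sizes.} $d=O(\log n)$ and $m=n^{o(1)}$.
\item {\bf Magnitudes.} The weights, the matrices $T_i$ and $G_i$, and the Jacobians $\d T_i/\d Y_i$ and $\d Y_j/\d Y_i$ (for $i<j$) are moderate.
\item {\bf Scores.} In every layer $\|S\|_\infty\le B$, for a given bound $1\le B=o(\log n)$.
\end{itemize}
\end{assumption}

\subsection{Back-propagation}

A \emph{program} of length $s$ is a list $v_1,\dots,v_s$. Each item is an input variable, a constant, or the sum, difference, product or quotient of two earlier items.

\begin{fact}[\cite{l76,bs83}]\label{fac:bp}
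Let a program of length $s$ compute a scalar function $\Phi=v_s$, and suppose that no divisor vanishes at $\theta$. Then $\nabla\Phi(\theta)$ can be computed in $O(s)$ time.
\end{fact}

\begin{proof}
Evaluate the program at $\theta$. Maintain an identity $\d\Phi=\sum_j c_j\,\d v_j$, starting from $\d\Phi=\d v_s$. For $j=s,\dots,1$, if $v_j$ is computed from $v_p$ and $v_q$, use the sum, product or quotient rule to rewrite $\d v_j$ in terms of $\d v_p$ and $\d v_q$. This removes $\d v_j$ and updates two coefficients in $O(1)$ time. Constants have zero differential, so in the end only the inputs remain. Their coefficients form the gradient.
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:single} handles one layer and Section~\ref{sec:multi} the whole model. Section~\ref{sec:beyond} compares the proof with earlier ones.

\subsection{Fast computing for a single layer}\label{sec:single}

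\begin{definition}[Polynomial attention]\label{def:pattn}
Let $\lambda:=\sqrt{\log((\log n)/B)}$, which tends to infinity, and let $k:=\lceil(\log n)/\lambda\rceil$. With $S$ and $V$ as in Definition~\ref{def:attn}, set
\[
  P(t):=\sum_{j=0}^k\frac{t^j}{j!},\qquad
  \PAttn(\theta):=\diag(P(S)\one_n)^{-1}P(S)\,V .
\]
\end{definition}

\begin{theorem}[Single-layer gradient approximation]\label{thm:single}
Let $d=O(\log n)$, and let $\theta$ be moderate with $\|S\|_\infty\le B$, where $1\le B=o(\log n)$. Let $J$ and $\wt J$ be the Jacobians of $\Attn$ and $\PAttn$ at $\theta$. Then both are moderate, and $\wt J-J$ is negligible. For any $G\in\R^{n\times d}$, the product $\wt J^\top G$ can be computed in $n^{1+o(1)}$ time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jac} gives the bounds and shows that the row sums of $P(S)$ are positive. Lemma~\ref{lem:time} then gives the running time.
\end{proof}

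\begin{algorithm}[!ht]
\caption{Back-propagation through polynomial attention}\label{alg:main}
\begin{algorithmic}[1]
\State $\wt G_m\gets G_m$ \Comment{exact backward step through $\ell$ and $g_m$}
\For{$i=m\to1$}
\State $\wt H_i\gets$ gradient of $\theta\mapsto\langle\wt G_i,\PAttn(\theta)\rangle$ at $\theta_i$ \Comment{equals $\wt J_i^\top\wt G_i$, Theorem~\ref{thm:single}}
\State $\wt G_{i-1}\gets E_i^\top\wt H_i$ \Comment{exact backward step through $g_{i-1}$}
\EndFor
\State \Return $\wt H_1,\dots,\wt H_m$ and $\wt G_0$
\end{algorithmic}
\end{algorithm}

\subsection{Fast computing for multi-layer transformers}\label{sec:multi}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:main} runs in $n^{1+o(1)}$ time. For every constant $c>0$ and all sufficiently large $n$, its output satisfies
\[
  \max_{i\in[m]}\|\wt H_i-H_i\|_\infty\le n^{-c}
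  \qquad\text{and}\qquad
  \Big\|\wt G_0-\frac{\d L}{\d X}\Big\|_\infty\le n^{-c}.
\]
\end{theorem}

\begin{proof}
{\bf Running time.} The first line and each of the $m=n^{o(1)}$ iterations take $n^{1+o(1)}$ time, by Theorem~\ref{thm:single} and our assumptions on $\ell$ and $g_i$.

{\bf Error bound.} For $i\in[m]$, put $M_i:=E_i^\top J_i^\top$ and $\wt M_i:=E_i^\top\wt J_i^\top$. Let $M_{m+1}$ and $\wt M_{m+1}$ both be the column vector $G_m$. By Eq.~\eqref{eq:chain} and the algorithm,
\[
  G_i=M_{i+1}\cdots M_{m+1},\qquad \wt G_i=\wt M_{i+1}\cdots\wt M_{m+1}.
\]
Each $\wt M_i-M_i$ is negligible, by Theorem~\ref{thm:single} and because $E_i$ is moderate. A consecutive product $M_{i+1}\cdots M_j$ is either $(\d Y_j/\d Y_i)^\top$ or $G_i$, so it is moderate. By Lemma~\ref{lem:prod}, every $\wt G_i-G_i$ is negligible. Hence so is
\[
  \wt H_i-H_i=\wt J_i^\top(\wt G_i-G_i)+(\wt J_i-J_i)^\top G_i .\qedhere
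\]
\end{proof}

The gradients for $W_{Q_i}$ and $W_{K_i}$ are $(\d L/\d W_i)W_{K_i}$ and $(\d L/\d W_i)^\top W_{Q_i}$. Since the weights are moderate, we obtain these with negligible error as well.

\subsection{Beyond the previous work}\label{sec:beyond}

The proof in~\cite{lss24} passes through more than forty lemmas in its Appendices C--H. It imports an entrywise derivative from~\cite{dsxy23} and low-rank approximations from~\cite{as23,as24}. It then assembles the input gradient from five terms, approximates each of them, and treats the two weight gradients separately.

The shortest alternative we know starts from the formula in~\cite{dfe22}, or from the reduction in~\cite{ghs25}, and inserts the algorithm of~\cite{as23}. That route must still
(1) derive the gradient through the softmax,
(2) handle the entrywise product of the attention matrix with $GV^\top$,
(3) handle multiplication by the transposed attention matrix, which the input gradient requires, and
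(4) bound the error of each resulting term.
It must also revisit these steps for the masked model.

In our proof, Fact~\ref{fac:bp} replaces steps (1)--(3), and its proof does not mention attention. Step (4) becomes one comparison of the two forward maps, which needs no knowledge of how either is computed.

\section{Technical Overview}\label{sec:tech}

The four lemmas are short enough to be proved here in full.

\subsection{Polynomial approximation of the exponential}

\begin{lemma}[Taylor polynomial]\label{lem:taylor}
Let $d=O(\log n)$, and let $k$ and $P$ be as in Definition~\ref{def:pattn}.
\begin{itemize}
\item {\bf Part 1.} Both $P-\exp$ and $P'-\exp$ are negligible on $[-B,B]$.
\item {\bf Part 2.} The number $r:=\binom{d+k}{k}$ of monomials of degree at most $k$ in $d$ variables is $n^{o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} The derivative $P'$ is the Taylor polynomial of degree $k-1$. So both errors are at most
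\begin{equation}\label{eq:tail}
  \sum_{j\ge k}\frac{B^j}{j!}
  \le e^{-\lambda^2k}\sum_{j\ge0}\frac{(e^{\lambda^2}B)^j}{j!}
  = n\,e^{-\lambda^2k}
  \le n^{1-\lambda},
\end{equation}
where the second step uses $e^{\lambda^2}B=\log n$ and the third uses $k\ge(\log n)/\lambda$.

{\bf Part 2.} The binomial theorem gives $r\lambda^{-k}\le(1+1/\lambda)^{d+k}$. Therefore
\[
  \log r\le k\log\lambda+(d+k)/\lambda=o(\log n).\qedhere
\]
\end{proof}

\subsection{Accelerating all gradient components at once}

\begin{lemma}[Running time]\label{lem:time}
Let $d=O(\log n)$, and suppose that the row sums of $P(S)$ are nonzero at $\theta$. Then $\wt J^\top G$ can be computed in time $nr\cdot\poly(d,k)=n^{1+o(1)}$ for any $G$.
\end{lemma}

\begin{proof}
Put $Q:=TW/d$, so that $S_{ab}=\langle Q_a,T_b\rangle$, where single subscripts denote rows. In multi-index notation, the multinomial theorem gives
\[
  P(S_{ab})=\sum_{\alpha\in\mathbb{Z}_{\ge0}^d,\ |\alpha|\le k}\frac{Q_a^\alpha}{\alpha!}\cdot T_b^\alpha .
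\]
Thus $P(S)=U_1U_2^\top$ identically in $\theta$, where $U_1,U_2\in\R^{n\times r}$ have entries $Q_a^\alpha/\alpha!$ and $T_b^\alpha$.

Form $U_1$ and $U_2$, compute $U_1(U_2^\top[V\ \ \one_n])$ in the order shown, and divide each row by its last entry. The first $d$ columns are $\PAttn(\theta)$. Treating $G$ as a constant, we get a program of length $nr\cdot\poly(d,k)$ for the scalar $\langle G,\PAttn(\theta)\rangle$. The gradient of this scalar is $\wt J^\top G$. Now apply Fact~\ref{fac:bp} and Part 2 of Lemma~\ref{lem:taylor}.
\end{proof}

\subsection{Approximation error for a single layer}

\begin{lemma}[Values and Jacobians]\label{lem:jac}
Let $\theta$ be moderate with $\|S\|_\infty\le B$. Then the row sums of $P(S)$ are positive. The values and Jacobians of $\Attn$ and $\PAttn$ at $\theta$ are moderate, and they differ negligibly.
\end{lemma}

\begin{proof}
For scalar functions $u,\wt u$ of $\theta$, write $u\approx\wt u$ if, at the given point, their values and first partial derivatives are moderate and differ negligibly. Three operations preserve this relation.
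\begin{itemize}
\item \emph{Sums of at most $n$ terms.} This is the triangle inequality.
\item \emph{Products of two factors.} Use the product rule and $xy-\wt x\wt y=(x-\wt x)y+\wt x(y-\wt y)$.
\item \emph{Reciprocals, if $u\ge1/n$ at the point.} Then $\wt u\ge1/(2n)$, so $1/u-1/\wt u=(\wt u-u)/(u\wt u)$ is negligible. For the derivatives, apply the identity for products to $\partial(1/u)=-(1/u)^2\,\partial u$.
\end{itemize}
Each entry of $S$ or $V$ is a sum of at most $d^2$ monomials of degree at most three in $\theta$, with coefficients at most $1$. So these entries and their partial derivatives are moderate. Also $1/n\le e^{S_{ab}}\le n$, because $B\le\log n$. Since
\[
  \partial\big(P(S_{ab})-e^{S_{ab}}\big)=\big(P'(S_{ab})-e^{S_{ab}}\big)\,\partial S_{ab},
\]
Part 1 of Lemma~\ref{lem:taylor} gives $e^{S_{ab}}\approx P(S_{ab})$. In particular $P(S_{ab})>0$. The three operations now yield
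\begin{equation}\label{eq:ratio}
  \Attn(\theta)_{aj}=\frac{\sum_b e^{S_{ab}}V_{bj}}{\sum_b e^{S_{ab}}}
  \ \approx\ \frac{\sum_b P(S_{ab})V_{bj}}{\sum_b P(S_{ab})}=\PAttn(\theta)_{aj}
\end{equation}
for all $a\in[n]$ and $j\in[d]$, which is the claim.
\end{proof}

\subsection{Error propagation for multi-layer transformers}

The last lemma is the usual telescoping estimate for a perturbed product.

\begin{lemma}[Perturbed products]\label{lem:prod}
Let $M_1,\dots,M_N$ and $\wt M_1,\dots,\wt M_N$ be matrices of compatible sizes, and let $\kappa\ge1$. Suppose that
\begin{itemize}
\item $\|M_i\cdots M_j\|\le\kappa$ for all $i\le j$, and
\item $\|\wt M_i-M_i\|\le\epsilon\le1/(2N\kappa)$ for all $i$.
\end{itemize}
Then $\delta:=\max_i\|\wt M_i\cdots\wt M_N-M_i\cdots M_N\|$ is at most $2N\kappa^2\epsilon$.
\end{lemma}

\begin{proof}
Changing one factor at a time gives
\[
  \wt M_i\cdots\wt M_N-M_i\cdots M_N
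  =\sum_{j=i}^N(M_i\cdots M_{j-1})\,(\wt M_j-M_j)\,(\wt M_{j+1}\cdots\wt M_N),
\]
where empty products are identities. The three brackets have norms at most $\kappa$, $\epsilon$ and $\kappa+\delta$. Hence $\delta\le N\kappa\epsilon(\kappa+\delta)\le N\kappa^2\epsilon+\delta/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Extensions}\label{sec:ext}

In the first two variants, Assumption~\ref{as:main} refers to the modified model. The proof of Theorem~\ref{thm:main} uses attention only through Theorem~\ref{thm:single}, so that is all we need to recheck.

\paragraph{Multi-head attention and residual connections.}
Each of the $h\le d$ heads has the form in Definition~\ref{def:attn}, with its own $W$ (which absorbs the scaling) and a $d\times(d/h)$ value matrix. We never used that $W_V$ is square. With the score bound in each head, we run the $h$ programs side by side and apply Lemma~\ref{lem:jac} to each. A residual connection around attention adds $T$ to both $\Attn$ and $\PAttn$. This lengthens the program by $nd$ and leaves $\wt J-J$ unchanged. A residual connection around $g_i$ is part of $g_i$.

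\paragraph{Causal attention mask.}
The sums in Eq.~\eqref{eq:ratio} now run over $b\le a$. The exact denominator is still at least $1/n$, so Lemma~\ref{lem:jac} holds as written. In Lemma~\ref{lem:time}, row $a$ uses the prefix sum $\sum_{b\le a}(U_2)_b^\top[V_b\ \ 1]$ in place of $U_2^\top[V\ \ \one_n]$. All $n$ prefix sums together take $O(nrd)$ operations.

\paragraph{Prompt tuning.}
The gradient for a soft prompt consists of rows of $G_0$, which Algorithm~\ref{alg:main} already approximates.

\paragraph{Constant dimension.}
If $d=O(1)$, the bound on $\d Y_j/\d Y_i$ can be dropped for every $m=n^{o(1)}$. Each $M_i$ is moderate, so we may take $\kappa=n^{O(m)}$. Raise the degree to $k=\lceil m\log n\rceil$. Then Eq.~\eqref{eq:tail} bounds the Taylor error by $n^{1-\lambda^2m}$, and the proof of Lemma~\ref{lem:jac} multiplies this by only $\poly(n)$. So the bound in Lemma~\ref{lem:prod} is still negligible. The time is still $n^{1+o(1)}$, because $k$ and $r\le(k+1)^d$ are $n^{o(1)}$.

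\section{Conclusion}\label{sec:concl}

A Taylor polynomial approximates the exponential together with its derivative. Polynomial attention therefore has nearly the same Jacobian as softmax attention, and ordinary back-propagation through it gives all gradients in almost linear time. For another variant of attention, the same method asks for only two things: a short forward program and a first-order error bound.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.}
The proof of Theorem~\ref{thm:main} uses nothing below. Appendix~\ref{app:forward} removes the need for stored activations. Appendix~\ref{app:hyp} supports the discussion of the hypotheses in Section~\ref{sec:contrib}.

\section{Approximating the Forward Pass}\label{app:forward}

If the activations are themselves approximate, the derivatives of $g_i$ and $\ell$ are evaluated at slightly wrong points. This calls for a smoothness condition.

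\begin{proposition}[No stored activations]
Suppose that
\begin{itemize}
\item Assumption~\ref{as:main} holds and $\nabla\ell(T_m)$ is moderate, and
\item on balls of radius $1/\poly(n)$ about $Y_i$ and $T_m$, the Jacobians of $g_i$ and $\ell$ are Lipschitz with a moderate constant.
\end{itemize}
Then the time and error bounds of Theorem~\ref{thm:main} can be achieved from $X$ and the weights alone.
\end{proposition}

\begin{proof}
Define $P$ using $B+1$ in place of $B$. Put $f_i(Y):=\Attn(g_{i-1}(Y),W_i,W_{V_i})$, and define $\wt f_i$ likewise from $\PAttn$. Compute $\wt Y_0:=X$ and $\wt Y_i:=\wt f_i(\wt Y_{i-1})$ with the program of Lemma~\ref{lem:time}. Then run Algorithm~\ref{alg:main} at these activations. The time is $n^{1+o(1)}$.

On a sufficiently small ball of radius $1/\poly(n)$ about $Y_{i-1}$, the scores are at most $B+1$ in absolute value. On this ball, Lemma~\ref{lem:jac} shows that $f_i$ and $\wt f_i$ differ by at most a negligible $\epsilon$, in value and in Jacobian. Differentiating the left side of Eq.~\eqref{eq:ratio} twice shows that $\Attn$ has moderate second derivatives near $\theta_i$. So the Jacobian of $f_i$ is $K$-Lipschitz on the ball, for a moderate $K$.

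Let $\kappa\ge1$ be a moderate bound on all $\|\d Y_i/\d Y_j\|$ with $j\le i$, and put $\Delta_i:=\wt Y_i-Y_i$. We claim that $\|\Delta_i\|\le2m\kappa\epsilon$. Suppose that this holds for all indices below $i$. Then for $1\le j\le i$ the point $\wt Y_{j-1}$ lies in its ball, and
\[
  \Delta_j=\frac{\d Y_j}{\d Y_{j-1}}\Delta_{j-1}+\xi_j,\qquad
  \|\xi_j\|\le\epsilon+K(2m\kappa\epsilon)^2\le2\epsilon .
\]
Since $\Delta_0=0$, we get $\Delta_i=\sum_{j=1}^i(\d Y_i/\d Y_j)\,\xi_j$, which proves the claim.

Consequently the matrices $\wt J_i$ and $\wt M_i$, including $\wt M_{m+1}$, remain negligibly close to $J_i$ and $M_i$ when evaluated at the approximate activations. The error analysis of Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Discussion of the Hypotheses}\label{app:hyp}

\subsection{Exact numbers}

One could take the bit hypothesis of~\cite{lss24} to mean that all weights, activations and gradients are exactly representable, and hence rational. The printed statement then holds with no further condition. The reason is a degeneracy, which is why we regard the bound on magnitudes as the intended meaning.

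\begin{proposition}[Exact reading]
Let $d=O(\log n)$ and $m=n^{o(1)}$, and suppose that all entries of every $\theta_i$, $G_i$ and $H_i$ are rational. Then $H_1,\dots,H_m$ and $G_0$ can be computed exactly in $n^{1+o(1)}$ time.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:chain}, it suffices to compute $H_i$ from $G_i$. Let $S^0$ be the score matrix at $\theta_i$, and let $q$ be a common denominator of its entries. For $z>0$, define
\[
  A_{ab}(\theta):=z^{qS^0_{ab}}\big(1+S_{ab}(\theta)-S^0_{ab}\big),\qquad
  \Phi_z(\theta):=\langle G_i,\diag(A\one_n)^{-1}AV\rangle .
\]
Each entry of $\nabla\Phi_z(\theta_i)$ is a rational function of $z$ over $\mathbb{Q}$, with no pole at any $z>0$. For $z=e^{1/q}$, the matrix $A$ agrees with $\exp(S)$ to first order at $\theta_i$. The value of the rational function there is thus an entry of $H_i$, which is rational. Since $e^{1/q}$ is transcendental, the function is constant.

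Hence $H_i=\nabla\Phi_1(\theta_i)$. For $z=1$, the matrix $A=\one_n\one_n^\top+S-S^0$ has explicit factors with $2d+1$ columns. So $\Phi_1$ has a program of length $O(nd^2)$, and Fact~\ref{fac:bp} applies.
\end{proof}

\subsection{Large scores and large Jacobians}

In Orthogonal Vectors (OV), we are given nonzero vectors $x_2,\dots,x_n\in\{0,1\}^D$ with $D=O(\log n)$, and must decide whether two of them are orthogonal. We know of no almost linear time algorithm that works for an arbitrary constant in the bound on $D$. Earlier lower bounds for attention and its gradient~\cite{as23,as24} assume the Strong Exponential Time Hypothesis. Since a refutation of the Exponential Time Hypothesis has been announced~\cite{o26}, we give direct reductions, which assume neither.

Part 1 below adapts the known reductions from OV to attention; see~\cite{ghs25,sxyy26}. Part 2 recovers counts from kernel sums at several scales, an idea used in~\cite{acss20,ag24}.

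\begin{proposition}[Reductions from OV]
Suppose that $\d L/\d T_0$ can be approximated to entrywise error $1/(4n)$ in $n^{1+o(1)}$ time when Assumption~\ref{as:main} is weakened in one of the following ways.
\begin{itemize}
\item {\bf Part 1.} The score bound is dropped.
\item {\bf Part 2.} The Jacobian $\d Y_j/\d Y_i$ is required to be moderate only for $j=i+1$.
\end{itemize}
Then OV can be solved in $n^{1+o(1)}$ time.
\end{proposition}

\begin{proof}
Put $x_1:=0$ and $d:=D+2$, and let $Z\in\R^{n\times d}$ have rows $(x_a,0,0)$. Take $X=0$ and $W_i=t_iI$, and let every $W_{V_i}$ be the projection $\Pi$ onto the last two coordinates. Let $g_i(Y)=Z+\Lambda_i(Y)$, where $\Lambda_i$ is linear and is the identity unless stated otherwise. Then $V=0$, $Y_i=0$ and $T_i=Z$ in every layer, so the activations are known.

Let $F_t$ be the row-stochastic attention matrix with scores $t\langle x_a,x_b\rangle/d$. Since $V=0$, varying the input of layer $i$ gives $\d Y_i=F_{t_i}(\d T_{i-1})\Pi$. Let $(u,w)$ denote the last two columns of $\d L/\d T_i$. Passing backward through layer $i$ applies the adjoint of $\Lambda_i$ and then multiplies both columns by $F_{t_i}^\top$. A linear loss lets us choose the starting pair.

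\medskip\noindent{\bf Part 1.}
Use one layer with $t=-3d\lceil\log n\rceil$, and start from $u=w=\one_n$. Let $N_a\ge1$ count the $b\in[n]$ with $\langle x_a,x_b\rangle=0$. Row $a$ of $\exp(S)$ has first entry $1$, and its sum is within $n^{-2}$ of $N_a$. So the first entry of $F_t^\top\one_n$ is within $1/n$ of $\sum_a1/N_a$. This sum equals $n-1+1/n$ if the instance has no orthogonal pair. Otherwise it is smaller by at least $1/2$. One call distinguishes the two cases.

\medskip\noindent{\bf Part 2.}
The polynomial $C(z):=\sum_{a,b\in[n]}z^{\langle x_a,x_b\rangle}$ has degree at most $D$. Its constant term is an integer, and it exceeds $2n-1$ exactly when the instance has an orthogonal pair. Fix $t\in[0,1/2]$ and let $p:=\lceil\log^2n\rceil$. We first evaluate $C(e^{t/d})$ to high precision.

{\bf Step 1: put the value into a gradient.}
The scores are symmetric, so the normalized row sums of $\exp(S)$ form a probability vector $\pi$ with $F_t^\top\pi=\pi$. Its first entry is $\pi_1=n/C(e^{t/d})\ge1/(2n)$. Every entry of $F_t$ is at least $1/(2n)$, so $F_t$ is the average of $\one_n\one_n^\top/n$ and a stochastic matrix. Hence $F_t^\top$ at least halves the $\ell_1$ norm of any vector with sum zero.

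Start from $u=w=\one_n/n$ and pass backward through $p$ layers with parameter $t$. The first entry $y_0\in[0,1]$ of $u$ then satisfies $|y_0-\pi_1|\le2^{1-p}$. In the next layer, zero out the other entries of $u$ by a fixed dropout mask, and use parameter $0$. The pair becomes $(y_0\one_n/n,\ \one_n/n)$.

{\bf Step 2: read off its digits.}
For $j=1,\dots,p$, run the algorithm on the network built so far. This determines $y_{j-1}$ within $1/4$. Let $c_j$ be an integer nearest to twice the estimate. At the input end, add a layer with parameter $0$ and adjoint map $(u,w)\mapsto(2u-c_jw,\,w)$. The pair becomes $(y_j\one_n/n,\ \one_n/n)$, where
\[
  y_j:=2y_{j-1}-c_j,\qquad |y_j|\le1,\qquad |c_j|\le3 .
\]
Every network we query therefore has $O(\log^2n)$ layers and scores in $[0,1/2]$. Its weights, activations, matrices $G_i$ and one-layer Jacobians all have entries $O(1)$. So each query meets the weakened assumption. Finally, $y_0=\sum_{j=1}^pc_j2^{-j}+2^{-p}y_p$. We thus know $\pi_1$ within $3\cdot2^{-p}$, and $C(e^{t/d})$ within $O(n^32^{-p})$.

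{\bf Step 3: interpolate.}
Repeat Steps 1 and 2 for $t=s/2^q$ with $s=0,\dots,D$, where $2D\le2^q<4D$. The nodes $e^{t/d}$ lie in $[1,2]$ and are at least $1/(4Dd)$ apart. The Lagrange coefficients for evaluation at $0$ are therefore at most $(8Dd)^D=2^{O(\log n\log\log n)}$ in absolute value. Interpolation with $\poly(\log n)$ bits gives $C(0)$ with error $o(1)$, and rounding decides the instance. In total we made $O(\log^3n)$ calls.
\end{proof}

\end{document}
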